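\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inlaw}{\stackrel{\mathcal L}{\longrightarrow}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{On the null distribution of the Jammalamadaka--Jim\'enez-Gamero--Meintanis test in circular regression: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the test of Halaj, Klar, Milo\v sevi\'c and Veljovi\'c for wrapped Cauchy errors in circular-circular regression, and give a short proof of their theorem on its limiting null distribution. The effect of estimating the parameters is written exactly as an averaged gradient times the estimation error. Dominated convergence identifies the limit of this gradient, and the central limit theorem completes the argument. No second derivatives or V-statistics are needed, and a second moment of the weight function suffices. We also correct a sign in the covariance kernel.
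\end{abstract}

\section{Introduction}\label{sec:intro}

Wind directions, headings of animals and times of day are all recorded as points of the unit circle $\Omega=\{z\in\mathbb C:|z|=1\}$. Methods for such data, regression among them, are surveyed in \cite{PG}. This note concerns the regression model of \cite{KSS}, in which a response $Y_j\in\Omega$ depends on a covariate $x_j\in\Omega$ through
\begin{equation}\label{model}
Y_j=m(u,x_j)\,\varepsilon_j,\qquad m(u,x)=\beta_0\frac{x+\beta_1}{1+\overline{\beta_1}x},\qquad j=1,\dots,n.
\end{equation}
Here $\beta_0=e^{i\theta_0}$, $\beta_1=re^{i\theta_1}$ with $r>0$, and $u=(\theta_0,\theta_1,r)^\top$. The errors $\varepsilon_j=e^{i\theta_{\varepsilon_j}}$ are i.i.d., and $|m(u,x)|=1$. The hypothesis to be tested is
\[
H_0:\ \varepsilon_j\sim WC(\delta)\ \text{ for some }\delta\in(0,1),
\]
where the wrapped Cauchy law $WC(\delta)$ has density $(1-\delta^2)/(2\pi|z-\delta|^2)$ on $\Omega$.

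Halaj, Klar, Milo\v sevi\'c and Veljovi\'c \cite{HKMV} applied the statistic of \cite{JJM} to the residuals of \eqref{model} and derived its limiting null distribution. Their proof, the only one we know of, expands the sines and cosines of the residual angles to second order. It then expands the angles themselves, written with the function $\operatorname{atan2}$, and treats the resulting double sums by Hoeffding's theorem for V-statistics. The remainders are bounded by $t^2o_p(1)$ at frequency $t$, which controls them only if the weight function has a fourth moment. A second-order expansion with a fourth moment condition is also used in the recent treatment of functional linear models in \cite{NS}.

Our aim is to prove the theorem with a single differentiation, under the second moment condition stated in \cite{HKMV}. We keep the residuals as complex numbers and treat all four parameters at once. A residual has modulus one, so the gradient of its $t$-th power is at most a constant times $t$. The second moment condition is then exactly what dominated convergence requires.

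The tools are standard. The reduction to an i.i.d.\ sum in a weighted sequence space follows the plan of \cite{JJM,HKMV}. A first-order mean value expansion, combined with a law of large numbers for the gradient, is the classical way to handle moment conditions with estimated parameters; see \cite{Hansen}, and \cite{CF} for infinitely many conditions. Our contribution is to show that this device replaces all the expansions and projections described above. No intermediate result of \cite{JJM} or \cite{HKMV} is used.

Section \ref{sec:stat} recalls the statistic. Section \ref{sec:asym} states the theorem and compares it with the formulation in \cite{HKMV}. The assumptions are listed in Appendix \ref{app:ass}, and the proof is in Appendix \ref{app:proof}.

\section{Test statistic}\label{sec:stat}

Let $v=(\theta_0,\theta_1,r,\delta)^\top$ be the true parameter and let $\widehat v=(\widehat u^\top,\widehat\delta)^\top$ be an estimator. The residuals are $\widehat\varepsilon_j=Y_j/m(\widehat u,x_j)$. Under $H_0$ we have $\E\varepsilon_j^t=\delta^t$ for $t=0,1,2,\dots$. The statistic compares these moments with those of the residuals:
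\[
T_n=n\sum_{t=0}^\infty\big|\varphi_n(t)-\widehat\delta^{\,t}\big|^2\omega(t),\qquad
\varphi_n(t)=\frac1n\sum_{j=1}^n\widehat\varepsilon_j^{\,t},
\]
where $\omega$ is a nonnegative weight function. Since $t$ is an integer, $\varphi_n(t)$ is the empirical characteristic function of the residual angles.

\section{Asymptotic properties}\label{sec:asym}

As in \cite{JJM,HKMV}, let $l^2_\omega$ be the space of complex sequences $z$ with $\|z\|_\omega^2=\sum_{t\ge0}|z(t)|^2\omega(t)<\infty$, coordinates of weight zero being ignored. We regard it as a real separable Hilbert space. Then
\[
T_n=\|G_n\|_\omega^2,\qquad G_n(t)=\sqrt n\big(\varphi_n(t)-\widehat\delta^{\,t}\big).
\]
The regression function enters the limit through the gradient in $u$ of the angle of $y/m(u,x)$. This row vector does not depend on $y$. From $m=e^{i\theta_0}x\,\overline w/w$, with $w=1+\overline{\beta_1}x$, it equals
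\begin{equation}\label{C}
C(u,x)=i\,\frac{\nabla_u m(u,x)}{m(u,x)}
=\Big(-1,\ -2\re\frac{\overline{\beta_1}x}{w},\ \frac2r\im\frac{\overline{\beta_1}x}{w}\Big).
\end{equation}
Write $C_j=C(u,x_j)$ and $c=\lim_n n^{-1}\sum_{j=1}^n\E C_j$, so that $c=\E C_1$ for i.i.d.\ covariates. With $L_{1j}$ and $L_{2j}$ the summands in the linear representations of $\widehat\delta$ and $\widehat u$ (Assumptions A and B), put
\begin{equation}\label{Gamma}
\Gamma_j(t)=\varepsilon_j^t-\delta^t-t\delta^{t-1}L_{1j}+it\delta^t\,cL_{2j}.
\end{equation}

\begin{theorem}[{\cite[Theorem 1]{HKMV}}]\label{thm}
In the setting of Appendix \ref{app:ass}, suppose that $H_0$ and Assumptions A, B and C hold. Then $G_n\inlaw\mathcal G$ in $l^2_\omega$, where $\mathcal G$ is the zero-mean Gaussian element with the same covariance operator as $\Gamma_1$. In particular, $\mathcal G$ has covariance kernel $K_{\mathcal G}(s,t)=\E\{\Gamma_1(t)\overline{\Gamma_1(s)}\}$, and
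\[
T_n\inlaw\|\mathcal G\|_\omega^2 .
\]
\end{theorem}

The proof is given in Appendix \ref{app:proof}. The next two remarks, which the proof does not use, relate \eqref{Gamma} to the kernel in \cite[eq.~(9)]{HKMV}.

\begin{remark}
In \cite{HKMV} the last term of \eqref{Gamma} is written as $2it\Phi_1^{(1)}-2t\Phi_1^{(2)}$, in terms of two Hoeffding projections. By their definitions this expression is
\[
it\,\E\{C_1\cos(t\theta_{\varepsilon_1})\}L_{2j}-t\,\E\{C_1\sin(t\theta_{\varepsilon_1})\}L_{2j}
=it\,\E\{C_1\varepsilon_1^t\}L_{2j}=it\delta^t\,cL_{2j},
\]
so the two forms agree.
\end{remark}

\begin{remark}
The term $t\delta^{t-1}L_{1j}$ is printed in \cite{HKMV} with a plus sign. It comes from $\sqrt n(\delta^t-\widehat\delta^{\,t})$, and the following example confirms that the sign must be minus. Treat $\beta_1$ as known, and define $\widehat\delta$ and $\widehat\theta_0$ by
\[
\widehat\delta e^{i\widehat\theta_0}=\frac1n\sum_{j=1}^nY_j\frac{1+\overline{\beta_1}x_j}{x_j+\beta_1}=\frac{\beta_0}{n}\sum_{j=1}^n\varepsilon_j .
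\]
By the delta method, Assumptions A and B hold with $L_{1j}=\re\varepsilon_j-\delta$ and $L_{2j}=(\delta^{-1}\im\varepsilon_j,0,0)^\top$. Here $\varphi_n(1)=\widehat\delta$, so $T_n=0$ when $\omega$ is the unit mass at $1$. Accordingly, \eqref{Gamma} gives $\Gamma_j(1)=0$. The plus sign would give $2(\re\varepsilon_j-\delta)$, and hence a nonzero limit.
\end{remark}

\appendix

\section{Assumptions}\label{app:ass}

Throughout, $|\cdot|$ is the Euclidean norm. The three assumptions are those of \cite{HKMV}, except that we do not need $L_2\not\equiv0$.

\medskip\noindent\textbf{Assumption A.} $\sqrt n(\widehat\delta-\delta)=n^{-1/2}\sum_{j=1}^nL_{1j}+o_p(1)$, where $L_{1j}=L_1(\theta_{\varepsilon_j};\delta)$ is centered and square integrable.

\medskip\noindent\textbf{Assumption B.} $\sqrt n(\widehat u-u)=n^{-1/2}\sum_{j=1}^nL_{2j}+o_p(1)$, where $L_{2j}=L_2(\theta_{\varepsilon_j};u)\in\mathbb R^3$ is centered and square integrable.

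\medskip\noindent\textbf{Assumption C.} $\omega\ge0$ and $\tau^2=\sum_{t\ge0}t^2\omega(t)<\infty$.

\medskip\noindent\textbf{The covariates.} The design is left implicit in \cite{HKMV}, where terms containing $x_j$ are treated as i.i.d.\ and the kernel involves the mean of $C_j$. We take the covariates to be independent of each other and of the errors, with nonrandom values allowed. For the kernel to be defined, the vector $c$ must exist, and we assume that it does. If $r\neq1$, then $C(u,\cdot)$ is bounded on $\Omega$, so i.i.d.\ covariates may have any distribution.

In the degenerate case $r=1$, the regression function is the constant $\beta_0\beta_1$. We give it this value also at $x=-\beta_1$, where the fraction in \eqref{model} reads $0/0$. By \eqref{C},
\begin{equation}\label{pole}
|C(u,x)|^2=1+\frac{4}{|1+\overline{\beta_1}x|^2}\qquad(r=1),
\end{equation}
so $C$ has a pole at $-\beta_1$. In this case the covariates are either bounded away from the pole, as the bounds on derivatives in \cite{HKMV} presuppose, or i.i.d.\ with $\E|C_1|<\infty$.

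\medskip
For i.i.d.\ covariates, $L_{1j}$ and $L_{2j}$ may also depend on $x_j$, as the likelihood score for $u$ does. The proof applies without change.

\section{Proof of Theorem \ref{thm}}\label{app:proof}

We use the central limit theorem in the following form \cite[Theorem 2.7]{Bosq}. If $\xi_1,\xi_2,\dots$ are i.i.d.\ centered elements of a separable Hilbert space and $\E\|\xi_1\|^2<\infty$, then $n^{-1/2}\sum_{j=1}^n\xi_j$ converges in law to the centered Gaussian element with the covariance operator of $\xi_1$.

Let $H_n=\sqrt n(\widehat v-v)$, which is $O_p(1)$ by Assumptions A and B. For a generic parameter value $\tilde v=(\tilde u^\top,\tilde\delta)^\top$, put
\[
f_j(t,\tilde v)=\Big(\frac{Y_j}{m(\tilde u,x_j)}\Big)^t-\tilde\delta^{\,t}.
\]
Then $G_n(t)=n^{-1/2}\sum_jf_j(t,\widehat v)$. The same sum at the true parameter is $Z_n(t)=n^{-1/2}\sum_j(\varepsilon_j^t-\delta^t)$. We shall show that
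\begin{equation}\label{lin}
\|G_n-Z_n-aH_n\|_\omega=o_p(1),\qquad\text{where }a(t)=t\big(i\delta^tc,\ -\delta^{t-1}\big).
\end{equation}

\medskip\noindent\emph{Step 1: an exact identity.}
Suppose that the covariates lie in a closed set $S\subseteq\Omega$ on which $1+\overline{\beta_1}x\ne0$. For $r\ne1$ we simply take $S=\Omega$. The one case left out is treated at the end.

Choose a closed ball $V$ centered at $v$, so small that on $V\times S$ we have $\tilde r>0$, $0<\tilde\delta<1$, and the denominator of $m(\tilde u,x)$ does not vanish. Since $\mathbb P(\widehat v\notin V)\to0$, we may replace $\widehat v$ by $v$ on that event. By the definition of $C$,
\[
\nabla f_j(t,\tilde v)=t\Big(i\Big(\frac{Y_j}{m(\tilde u,x_j)}\Big)^tC(\tilde u,x_j),\ -\tilde\delta^{\,t-1}\Big).
\]
As $|Y_j/m|=1$, this gives $|\nabla f_j(t,\tilde v)|\le Mt$ on $V$, with $M=1+\max_{V\times S}|C|$. Integrating along the segment from $v$ to $\widehat v$, we obtain
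\begin{equation}\label{exact}
G_n(t)=Z_n(t)+a_n(t)H_n,\qquad
a_n(t)=\frac1n\sum_{j=1}^n\int_0^1\nabla f_j\big(t,v+s(\widehat v-v)\big)\,ds .
\end{equation}

\medskip\noindent\emph{Step 2: dominated convergence.}
Fix $t$. The gradient $\nabla f_j(t,\tilde v)$ is a continuous function of $(\tilde v,x_j,Y_j)$, the same for every $j$, on the compact set $V\times S\times\Omega$. It is therefore uniformly continuous. Since $\widehat v\to v$ in probability,
\[
a_n(t)=\frac1n\sum_{j=1}^n\nabla f_j(t,v)+o_p(1)
=t\Big(\frac in\sum_{j=1}^n\varepsilon_j^tC_j,\ -\delta^{t-1}\Big)+o_p(1)=a(t)+o_p(1).
\]
The last equality is Chebyshev's law of large numbers: the vectors $\varepsilon_j^tC_j$ are independent and uniformly bounded, with means $\delta^t\E C_j$. Moreover, $|a_n(t)-a(t)|^2\le4M^2t^2$. By Assumption C and dominated convergence, first under the expectation and then in the sum,
\[
\sum_{t\ge0}\E|a_n(t)-a(t)|^2\,\omega(t)\longrightarrow0 .
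\]
Hence \eqref{exact} and Markov's inequality give
\[
\|G_n-Z_n-aH_n\|_\omega^2\le|H_n|^2\sum_{t\ge0}|a_n(t)-a(t)|^2\omega(t)=o_p(1),
\]
which is \eqref{lin}.

\medskip\noindent\emph{Step 3: the central limit theorem.}
Since $|a(t)|\le(1+|c|)t$, the linear map $h\mapsto ah$ is bounded from $\mathbb R^4$ to $l^2_\omega$. Substituting Assumptions A and B for $H_n$ in \eqref{lin} therefore yields
\[
G_n=\frac1{\sqrt n}\sum_{j=1}^n\Gamma_j+o_p(1)\quad\text{in }l^2_\omega .
\]
The $\Gamma_j$ are i.i.d.\ and centered. From $|\varepsilon_1^t-\delta^t|\le2t$ we get
\[
\|\Gamma_1\|_\omega\le\tau\big(2+|L_{11}|+|c|\,|L_{21}|\big),
\]
so $\E\|\Gamma_1\|_\omega^2<\infty$. The central limit theorem and Slutsky's lemma give $G_n\inlaw\mathcal G$, and continuity of the norm gives $T_n\inlaw\|\mathcal G\|_\omega^2$. This proves the theorem whenever $r\neq1$, and also for $r=1$ if the covariates are bounded away from the pole.

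\medskip\noindent\emph{The remaining degenerate case.}
Let $r=1$, with i.i.d.\ covariates and $\E|C_1|<\infty$. Step 3 is unaffected, so it suffices to prove \eqref{lin}, which we do by truncation. As before, we may assume $\widehat\delta\in(0,1)$.

Put $g=m(u,x_j)/\beta_0$ and $\widehat g=m(\widehat u,x_j)/\widehat\beta_0$. Subtracting $g(1+\overline{\beta_1}x_j)=x_j+\beta_1$ from the same relation for the estimates gives
\[
(\widehat g-g)(1+\overline{\beta_1}x_j)=(\widehat\beta_1-\beta_1)-\widehat g\,x_j\,\overline{(\widehat\beta_1-\beta_1)} .
\]
Thus $|\widehat g-g|\le|C_j|\,|\widehat\beta_1-\beta_1|$ by \eqref{pole}, and
\[
|\widehat\varepsilon_j-\varepsilon_j|=|\widehat\beta_0\widehat g-\beta_0g|
\le|\widehat\theta_0-\theta_0|+|C_j|\big(|\widehat\theta_1-\theta_1|+|\widehat r-r|\big).
\]
Since $|C_j|\ge1$, and $|y^t-z^t|\le t|y-z|$ on the closed unit disc, we have
\begin{equation}\label{lip}
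|f_j(t,\widehat v)-f_j(t,v)|\le2t\,|C_j|\,|\widehat v-v|,\qquad|\nabla f_j(t,v)|\le2t\,|C_j| .
\end{equation}

Fix $N\ge2$, and let $S=\{x:|C(u,x)|\le N\}$ and $\eta_N=\E\big(|C_1|\mathbf 1\{x_1\notin S\}\big)$. By \eqref{pole}, $S$ is a closed arc that avoids the pole. Steps 1 and 2, with each summand multiplied by $\mathbf 1\{x_j\in S\}$, show that the indices with $x_j\in S$ contribute $a^{(N)}H_n+o_p(1)$ to $G_n-Z_n$, where
\[
a^{(N)}(t)=\E\big(\nabla f_1(t,v)\mathbf 1\{x_1\in S\}\big).
\]
As $a(t)=\E\nabla f_1(t,v)$, the second bound in \eqref{lip} gives $|a^{(N)}(t)-a(t)|\le2t\eta_N$. By the first bound, the other indices contribute at most $2t|H_n|\,n^{-1}\sum_j|C_j|\mathbf 1\{x_j\notin S\}$ in modulus. The average here tends to $\eta_N$ by the law of large numbers. Hence, for every fixed $N$,
\[
\|G_n-Z_n-aH_n\|_\omega\le4\tau\eta_N|H_n|+o_p(1).
\]
Since $H_n=O_p(1)$ and $\eta_N\to0$ as $N\to\infty$, \eqref{lin} follows. \qed

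\end{document}
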